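# Convergence and Drift of Contribution Valuation for Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning, several clients hold different features of the same samples and train one model together. The vertical federated Shapley value (VerFedSV) of Fan et al. values them without retraining, by adding up Shapley values of the loss decrease between consecutive time stamps. We ask whether this valuation settles when the training does, and show that in general it does not. Gradient noise causes a zero-sum transfer between honest clients that grows like the sum of the squared learning rates. We determine this transfer almost surely, for smooth and possibly nonconvex models, under both synchronous and asynchronous training. It can give unbounded value to a client with no data. Under asynchronous training, every smooth balanced rule that pays nothing to idle clients has the same drift. Valuing less often restores convergence. For nondegenerate logistic regression with learning rates $t^{-\alpha}$, $\alpha\le 1/2$, the critical number of polynomially spaced valuations in $T$ iterations is $T^{\min\{1-\alpha,\,2\alpha\}}$.

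## 1 Introduction

Organizations often hold complementary information about the same individuals but cannot pool it. Vertical federated learning (VFL) lets them train a joint model by exchanging only embeddings and gradients. Such a collaboration needs an agreed way to divide its benefit.

The Shapley value (Shapley, 1953) is the standard choice, but applying it directly means training a model for every coalition. Fan et al. (2024) avoid this cost with VerFedSV. The server fixes time stamps, divides the loss decrease of each period by the Shapley value, and averages over the periods. They prove that the result satisfies Shapley's axioms for the averaged utility. They also show that it can reward a client for communicating more often.

These guarantees concern a fixed horizon. In practice the horizon is somewhat arbitrary, since training continues for a while after the loss has levelled off. This raises a basic question: *once the model has converged, do the clients' shares converge too?* The total paid out converges, because it equals the loss decrease. We show that value can nevertheless keep flowing from some clients to others.

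Our contributions are as follows.

- We prove an almost sure law for this flow (Theorem 1). When valuations are frequent, the cumulative values converge if $\sum_t\eta_t^2<\infty$, and otherwise drift by an explicit amount per unit of $\sum_t\eta_t^2$. The law needs no convexity, stationarity, nondegeneracy, or convergence of the iterates.
- We show that a client holding only a constant feature can gain without bound (Proposition 2).
- Under asynchronous training, we show that of two clients with identical data, the one with smaller batches loses without bound, however often it communicates (Proposition 3). Replacing the Shapley value by another rule does not help (Theorem 2).
- We find the critical exponent for the spacing of time stamps that restores convergence (Theorem 3).

## 2 Related work

Ghorbani and Zou (2019) used the Shapley value to price training data. Wang et al. (2020) summed per-round Shapley values in horizontal federated learning, and Fan et al. (2024) carried this approach to VFL. Other valuations along a single trajectory include those of Wang et al. (2024), who use second-order expansions of the per-step game, and Kuznetsov and Wang (2026). Geimer et al. (2026) study the instability of federated scores across aggregation strategies, and Gao et al. (2026) study their manipulation. Our effect occurs with honest clients and a fixed algorithm.

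Lan et al. (2019) allocated the loss change of a neural network to its layers by a path integral. They observed that some layers are consistently charged for increasing the loss, and proposed phase lag as the cause. We prove that a similar phenomenon arises from gradient noise, although their experiments use momentum and our analysis does not.

The mechanism is known in physics. Heat is a midpoint integral along a noisy path (Sekimoto, 1998), and coupled coordinates at different temperatures circulate and exchange heat (Filliger and Reimann, 2007). Chaudhari and Soatto (2018) identified circulation in diffusion models of stochastic gradient descent (SGD), and Adhikari et al. (2023) computed the mean area that it sweeps. The closest recent result is Theorem 3.5 of Li (2026), which gives the mean area rate for a stationary diffusion concentrated at a minimum with positive definite Hessian. In that setting our drift coefficient is a linear combination of these known area rates.

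Theorem 1 goes further in three ways. It holds almost surely for the discrete algorithms, it allows singular and indefinite Hessians, and it accounts for stale embeddings. It can be viewed as a blockwise, nonstationary form of a fluctuation–dissipation relation of Yaida (2019). It is also related to the quadratic strong law of Pelletier (1998), which assumes convergence to a linearly stable point. Our use of correctors follows a standard technique in stochastic approximation (Kushner and Yin, 2003). We know of no earlier analysis of the long-run behaviour of VerFedSV.

## 3 Vertical federated learning

There are $M$ clients and $N\ge2$ samples with labels $y_i$. Client $m$ has parameters $\theta_m$ and maps its features of sample $i$ to an embedding $u_{m,i}(\theta_m)$. A *table* $h=(h_{m,i})$ contains one embedding per client and sample, and $u(\theta)$ is the table of current embeddings. Define
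$$L(h)=\frac1N\sum_i f\Big(\sum_m h_{m,i};y_i\Big),\qquad F_i(\theta)=f\Big(\sum_m u_{m,i}(\theta_m);y_i\Big),\qquad F=\frac1N\sum_iF_i=L\circ u .$$
We write $P_m$ for the projection onto the coordinates of client $m$, both for parameters and for tables.

**Assumption 1.** The loss $f$ is nonnegative. The functions $f(\cdot\,;y_i)$ and $u_{m,i}$ have bounded continuous derivatives of orders one to five.

This assumption is in force throughout. It holds for binary and multinomial logistic regression with linear embeddings. We call such an instance *logistic* if $F$ attains its minimum, and *nondegenerate* if in addition the Hessian there is positive definite.

We consider the two algorithms used by Fan et al. The learning rates $\eta_t\in(0,1]$ and the initial state are deterministic. Random choices are independent across iterations, and a batch is a uniformly random subset of the prescribed size.

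- **FedSGD** (synchronous; Liu et al., 2019). A batch $B$ of size $\tau$ is drawn, and $\theta^{t+1}=\theta^t-\frac{\eta_t}{\tau}\sum_{i\in B}\nabla F_i(\theta^t)$. The valuation uses $h^t=u(\theta^t)$, the exact table that Fan et al. estimate by matrix completion.
- **VAFL** (asynchronous; Chen et al., 2020). One client is active, client $m$ with probability $p_m>0$. It draws a batch $B$ of size $\tau_m$ and uploads $h^{t+1}_{m,i}=u_{m,i}(\theta_m^t)$ for $i\in B$. All other entries keep their old values. It then updates
$$\theta_m^{t+1}=\theta_m^t-\frac{\eta_t}{\tau_m}\sum_{i\in B}\nabla u_{m,i}(\theta_m^t)^\top\,\nabla f\Big(\sum_jh^{t+1}_{j,i};y_i\Big).$$

To cover private training, client $m$ may also add independent $\mathcal N(0,\sigma_m^2I)$ noise to each of its gradients. Unless stated otherwise, the examples take $\sigma_m=0$.

## 4 Drift of the vertical federated Shapley value

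For tables $a,b$, let $\phi_m(a,b)$ be the Shapley value of client $m$ in the game
$$S\mapsto L(a)-L\Big(a+\sum_{j\in S}P_j(b-a)\Big).$$
Given deterministic time stamps $0=t_0<t_1<\cdots$, the *cumulative value* is
$$V_m(n)=\sum_{k<n}\phi_m(h^{t_k},h^{t_{k+1}}).$$
VerFedSV is $V_m(n)/n$, and the factor $1/n$ does not affect the clients' shares. The balance axiom gives
$$\sum_mV_m(n)=L(h^0)-L(h^{t_n})\le L(h^0).\tag{1}$$

The source of the drift is visible for a quadratic loss $\langle \ell,x\rangle+\frac12x^\top Gx$. Every other client precedes $m$ in half of all orderings, so
$$\phi_m(x,y)=-\big\langle P_m(y-x),\ \ell+\tfrac12G(x+y)\big\rangle=\nu(x)-\nu(y)+\tfrac12x^\top[P_m,G]\,y.\tag{2}$$
Here $\nu(x)=\langle P_mx,\ell+\frac12Gx\rangle$ and $[A,B]=AB-BA$. The terms in $\nu$ telescope. The last term is a signed area, which accumulates if the iterates circle around a minimum.

Let $\Omega(\theta)$ be the covariance of $\nabla F_i(\theta)$ for a uniform index $i$. Put $\beta(\tau)=\frac{N-\tau}{\tau(N-1)}$ and $D=\sum_mp_mP_m$. The curvature $H(\theta)$ and the noise $C(\theta)$ are defined as follows.

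| | $H$ | $C$ |
|---|---|---|
| FedSGD | $\nabla^2F$ | $\beta(\tau)\Omega+\sum_m\sigma_m^2P_m$ |
| VAFL | $D^{1/2}\,\nabla^2F\,D^{1/2}$ | $\sum_m\big(\beta(\tau_m)P_m\Omega P_m+\sigma_m^2P_m\big)$ |

Write $H=H_+-H_-$ for the decomposition into positive and negative parts.

**Definition 1 (Drift coefficient).** The drift coefficient of client $m$ at $\theta$ is
$$J_m(\theta)=\int_0^\infty\big\|P_mH_+e^{-rH_+}C^{1/2}\big\|_F^2\,dr-\tfrac12\operatorname{tr}(P_mH_+C).$$

Since $\int_0^\infty H_+^2e^{-2rH_+}dr=H_+/2$, we have $\sum_mJ_m=0$. Finally, set
$$\Gamma_T=\sum_{t<T}\eta_t^2,\qquad \Delta_k=\sum_{t_k\le t<t_{k+1}}\eta_t .$$
If there is a time stamp after every iteration, then $\Delta_k=\eta_k$.

**Theorem 1 (Drift law).** *The following hold for both algorithms and every client $m$.*

*(a) If $\Gamma_\infty<\infty$ and $\Delta_k\le1$ for all large $k$, then $V_m(n)$ converges almost surely.*

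*(b) For every $\epsilon>0$ there is $\delta>0$, independent of the learning rates and time stamps, with the following property. If $\Gamma_\infty=\infty$ and $\Delta_k\le\delta$ for all large $k$, then almost surely*
$$\limsup_{n\to\infty}\frac1{\Gamma_{t_n}}\Big|V_m(n)-\sum_{t<t_n}\eta_t^2J_m(\theta^t)\Big|\le\epsilon .$$
*In particular, the left side is zero if $\Delta_k\to0$.*

*(c) For a logistic instance, $J_m$ takes a single value $J_m^*$ on the minimizers of $F$, and (b) holds with $J_m^*$ in place of $J_m(\theta^t)$.*

Thus the learning rate $1/t$ is safe. For a logistic instance valued after every iteration, the rate $\eta_0/\sqrt{t+1}$ gives
$$V_m(n)=(\eta_0^2J_m^*+o(1))\log n .$$
With a small constant rate $\eta$, every limit point of VerFedSV lies within $\epsilon\eta^2$ of $\eta^2J_m^*$. Clients with distinct drift coefficients are then eventually ranked by those coefficients.

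The derivative bounds in Assumption 1 can be localized. If $f\ge0$ and $u$ are merely $C^5$, as for the squared loss or smooth neural embeddings, then (a) and the case $\Delta_k\to0$ of (b) hold almost surely on the event that the iterates are bounded. To see this, multiply $f$ and the $u_{m,i}$ by smooth cutoffs and take a countable union over the cutoff radii.

## 5 Drift under the synchronous setting

We first describe when the drift vanishes.

**Proposition 1 (Spectral form).** *In an orthonormal eigenbasis of $H_+$ with eigenvalues $\lambda_a$, and with the convention $0/0=0$,*
$$J_m=-\frac14\sum_{a,b}\frac{(\lambda_a-\lambda_b)^2}{\lambda_a+\lambda_b}\,(P_m)_{ab}\,C_{ab}.$$
*Hence $J_m=0$ if $C$ commutes with $H_+$. Moreover, $J_m=0$ for every $C\succeq0$ if and only if $P_m$ commutes with $H_+$.*

In particular, FedSGD without added noise has zero drift coefficients when $\Omega$ is proportional to the Hessian. Otherwise the drift can favour a client that contributes nothing.

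**Proposition 2 (A client without data).** *There is a nondegenerate logistic instance with two clients and twenty samples with the following properties. Client 2 holds only the constant feature $1$, and adding it to any coalition leaves the optimal loss unchanged. Yet $J_2^*>0$ for FedSGD with any $\tau<N$, and for VAFL with any $\tau_1=\tau_2<N$ and any $p_1,p_2$.*

The retraining Shapley value of client 2 is therefore zero. Nevertheless, $V_2\to+\infty$ and $V_1\to-\infty$ almost surely whenever $\Gamma_\infty=\infty$ and $\Delta_k\to0$. This does not contradict the zero-element property proved by Fan et al., which refers to the trajectory's own utility.

## 6 Drift under the asynchronous setting

Asynchronous clients draw their batches independently, so $C$ is block diagonal. The drift then splits into payments between pairs of clients, and it can be nonzero even when $\Omega=\nabla^2F$.

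**Proposition 3 (Noisy clients pay).** *For VAFL, let $\pi_{j\to m}=\int_0^\infty\|P_mH_+e^{-rH_+}P_jC^{1/2}\|_F^2\,dr$.*

*(a) We have $J_m=\sum_{j\ne m}(\pi_{j\to m}-\pi_{m\to j})$. In particular, a client that uses full batches and adds no noise has $J_m\ge0$.*

*(b) The added Gaussian noise contributes $\sum_jc_{mj}(\sigma_j^2-\sigma_m^2)$ to $J_m$, where $c_{mj}=c_{jm}\ge0$ depends only on $H$.*

*(c) Consider a logistic instance with two clients that hold identical data and add no noise. Let $H_0$ and $\Omega_0$ be the Hessian and gradient covariance at the optimum for one copy of the data. Then*
$$J_1^*=-J_2^*=\tfrac12\,p_1p_2\,\big(\beta(\tau_2)-\beta(\tau_1)\big)\operatorname{tr}(H_0\Omega_0).$$

Identical datasets are the setting in which Fan et al. (2024, Proposition 3) show that more work leads to more rewards, using a single valuation at the end of training. With frequent valuations, part (c) shows that the sign of the drift does not depend on the communication frequencies. Suppose that $\tau_1<\tau_2$, $\operatorname{tr}(H_0\Omega_0)>0$, $\Gamma_\infty=\infty$ and $\Delta_k\to0$. Then $V_1\to-\infty$, even if client 1 uploads a million times as many embeddings as client 2. Part (b) shows that adding privacy noise makes a client pay those who add less.

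One might hope to remove the drift by dividing each period's loss decrease differently. This is impossible for a large class of rules.

**Theorem 2 (Universality of the drift).** *Let $\psi_1,\dots,\psi_M$ be functions of two tables with bounded continuous derivatives of orders one to three. Suppose that $\sum_m\psi_m(a,b)=L(a)-L(b)$, and that $\psi_m(a,b)=0$ whenever $P_ma=P_mb$. Then, for VAFL, Theorem 1(b) and (c) hold with $\psi$ in place of $\phi$ and with the same coefficients $J_m$.*

This class includes weighted Shapley values, marginal contributions in a fixed order, and the straight-line path integral.

## 7 Choice of the time stamps

The remaining freedom in the design is the spacing of the time stamps.

**Theorem 3 (Critical spacing).** *Consider a nondegenerate logistic instance and either algorithm. Let $\eta_t=\eta_0(t+1)^{-\alpha}$ with $0<\alpha\le\frac12$, and let $t_k=\lfloor k^\gamma\rfloor$ with $\gamma\ge1$. Almost surely, $\theta^t$ converges to the minimizer and the following hold.*

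*(i) If $\gamma<\frac1{1-\alpha}$, then $V_m(n)/\Gamma_{t_n}\to J_m^*$.*

*(ii) If $\frac1{1-\alpha}<\gamma<\frac1{2\alpha}$ and $J_m^*\ne0$, then $V_m(n)$ has no finite limit.*

*(iii) If $\gamma>\max\{\frac1{1-\alpha},\frac1{2\alpha}\}$, then $V_m(n)$ has a finite limit.*

There are thus two obstacles to convergence. The periods must be long enough for training to forget its previous state, which removes the systematic transfer. They must also be few enough for the remaining random transfers to have summable variances.

Since $T$ iterations contain about $T^{1/\gamma}$ valuations, the critical number is $T^{\min\{1-\alpha,2\alpha\}}$. It equals $\sqrt T$ at $\alpha=1/2$, and is largest, $T^{2/3}$, at $\alpha=1/3$. The fairness theorem of Fan et al. holds for arbitrary time stamps, so the schedules in (iii) retain all of their axioms.

## 8 Conclusion and insights

Convergence of a federated model does not imply convergence of its valuation. When the squared learning rates are not summable, frequent valuation accumulates a transfer determined by curvature and noise, and this transfer can exceed the whole value of the model. Square-summable learning rates prevent it. For nondegenerate logistic regression, so do sufficiently sparse time stamps.

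Our results are asymptotic and do not quantify the transfer in a particular finite experiment. Theorem 3 leaves the boundary exponents and singular Hessians open. Momentum and sampling by reshuffled epochs would need a separate analysis.

## Appendix A: Estimates for the training algorithms

For VAFL we work in the coordinates $D^{-1/2}\theta$, which we again call $\theta$. For both algorithms we then have $H=\nabla^2F$. Let $\mathbb E_t$ denote conditional expectation given the history up to $(\theta^t,h^t)$, and let $\|\cdot\|_p$ be the $L^p$ norm. Write
$$g^t=\nabla F(\theta^t),\quad u^t=u(\theta^t),\quad e^t=u^t-h^t,\quad \xi^t=\theta^{t+1}-\theta^t,\quad \rho_t=|g^t|+\min(1,|e^t|)+\eta_t .$$
The staleness $e^t$ is zero for FedSGD. Constants $K$ may change from line to line. They may depend on the instance and on a moment order $p$, but not on the learning rates, time stamps or initial state.

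The table used in an update is within $|e^t|$ of $u^t$. A batch mean of size $\tau$ has $\beta(\tau)$ times the covariance of a single sample. Therefore
$$|\mathbb E_t\xi^t+\eta_tg^t|\le K\eta_t\min(1,|e^t|),\qquad \|\mathbb E_t\xi^t\xi^{t\top}-\eta_t^2C(\theta^t)\|\le K\eta_t^2\rho_t,\qquad \mathbb E_t|\xi^t|^p\le K\eta_t^p.\tag{3}$$

In VAFL, a table coordinate $a$ of client $m$ is uploaded with probability $q_a=p_m\tau_m/N$. If $I_a^t$ indicates this event, then
$$e_a^{t+1}=(1-I_a^t)\,e_a^t+u_a^{t+1}-u_a^t.\tag{4}$$
Since $|x+y|^p\le(1+q_a/2)|x|^p+K|y|^p$, it follows that for $p\ge2$,
$$\mathbb E_t|e_a^{t+1}|^p\le(1-q_a/2)|e_a^t|^p+K\eta_t^p.\tag{5}$$

In the rest of this appendix and in the proofs of Theorems 1 and 2, we assume that $\Delta_k\le\delta\le1$ for all $k$. This loses no generality, since we may condition on the state at a late time stamp.

Call a sequence $Z_t$ *tame* if $\sum_{t\le T}\mathbb E|Z_t|^2=O(\Gamma_T)$. Grouping the indices by dyadic ranges of $1+\Gamma_t$ then gives $\sum_t\mathbb E|Z_t|^2/(1+\Gamma_t)^2<\infty$. If $\Gamma_\infty=\infty$, this implies $Z_T=o(\Gamma_T)$ almost surely. For tame martingale differences, martingale convergence and Kronecker's lemma also give $\sum_{t\le T}Z_t=o(\Gamma_T)$. If $\Gamma_\infty<\infty$, a series of tame martingale differences converges.

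Taking expectations in (5) and raising to the power $2/p$ shows that $\|e^t\|_p$ is bounded and that $\sum_{t\le T}\|e^t\|_p^2=O(\Gamma_T)$. By Hölder's inequality, a sequence is therefore tame if it is bounded by $|e^t|+|\xi^t|$ times a factor whose moments are bounded in $t$. This covers every martingale difference indexed by $t$ below.

When $\Gamma_\infty=\infty$, define
$$[\![Z]\!]=\limsup_{T\to\infty}\frac1{\Gamma_T}\Big|\sum_{t\le T}Z_t\Big|,$$
where a term indexed by the period $k$ is counted at time $t_{k+1}$. Call $Z$ *negligible* if $[\![Z]\!]\le K\sqrt\delta$ almost surely. For $t_k\le t<t_{k+1}$, put
$$W_k=\max_{t_k\le j\le t_{k+1}}|\theta^j-\theta^{t_k}|,\qquad z_t=|\theta^t-\theta^{t_k}|+|e^t|+|e^{t_k}|+\eta_t,\qquad \omega_t=\eta_t(\rho_t+z_t)z_t .$$
The moments of $W_k$ and $z_t$ are bounded, by (3) and $\Delta_k\le1$.

**Lemma 1 (Size of the errors).** *If $\Gamma_\infty=\infty$, then almost surely, for $p=2,3$,*
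$$[\![\,|e^t|^p\,]\!]+[\![W_k^p]\!]\le K\delta^{p-2},\qquad[\![\eta_t\rho_t^2]\!]\le K,\qquad[\![\omega_t]\!]\le K\sqrt\delta .$$
*If $\Gamma_\infty<\infty$, all of these sequences are almost surely summable.*

*Proof.* Summing (5) and discarding the tame martingale part gives the bound on $|e^t|^p$. By (3),
$$\mathbb E_tF(\theta^{t+1})\le F(\theta^t)-\eta_t|g^t|^2+K(\eta_t^2+|e^t|^2).$$
Summing this and using $F\ge0$ gives the bound on $\eta_t\rho_t^2$.

Let $\Gamma^{(k)}=\Gamma_{t_{k+1}}-\Gamma_{t_k}\le\delta^2$. We have $W_k\le W_k'+W_k''$, where $W_k'=K\sum\eta_t\rho_t$ is summed over the period and $W_k''$ is the maximum of the martingale part. Then $W_k'\le K\delta$, and $(W_k')^2\le K\sum\eta_t\rho_t^2$ by Cauchy–Schwarz. The inequalities of Doob and Burkholder give, for every $p\ge2$,
$$\mathbb E_{t_k}(W_k'')^p\le K(\Gamma^{(k)})^{p/2}\le K\delta^{p-2}\Gamma^{(k)}.$$
Applying this with $2p$ shows that the conditionally centred powers are tame. The bound on $W_k^p$ follows.

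These estimates give $[\![\eta_tz_t^2]\!]\le K\delta$, and Cauchy–Schwarz then bounds $\omega_t$. When $\Gamma_\infty<\infty$, the same inequalities give summability. ∎

Products of two staleness terms are of order $\eta_t^2$, which is the order of the drift itself. The next lemma shows that they average out when they belong to different clients. From now on we write $s=t_k$, $s'=t_{k+1}$, and $v^t=u^t-u^s$ within period $k$.

**Lemma 2 (Cross-client terms).** *Consider VAFL with $\Gamma_\infty=\infty$. Let $a,b$ be table coordinates of different clients, and let $A$ be a bounded Lipschitz scalar function. For any choice of $x,y$ among $v^{s'},e^s,e^{s'}$, the sequence $A(\theta^s)\,x_ay_b$, indexed by periods, is negligible. The constant may depend on $A$.*

*Proof.* Write $A^t=A(\theta^t)$. By (3) and (4),
$$\mathbb E_t(u^{t+1}-u^t)=O(\eta_t\rho_t),\qquad\mathbb E_t(e_a^{t+1}-e_a^t)=-q_ae_a^t+O(\eta_t\rho_t).$$
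Only one client acts in each iteration. Hence an increment in coordinate $a$ times a simultaneous increment in coordinate $b$ is zero, and $q_a+q_b\le1$.

The products $A^sv_a^tv_b^t$ and $A^se_a^sv_b^t$ vanish at $t=s$. Their increments are tame and have conditional mean $O(\omega_t)$. Their values at $t=s'$ are therefore negligible.

For the remaining products define, for $s<t\le s'$,
$$Y^t=\big(A^te_a^te_b^t,\ \ A^se_a^se_b^t,\ \ A^sv_a^te_b^t\big)^\top,$$
and let $Y^0=(A^0e_a^0e_b^0,0,0)^\top$. This sequence is tame, and
$$\mathbb E_tY^{t+1}=\Lambda_tY^t+O(\omega_t).$$
Here $\Lambda_t=\operatorname{diag}(1-q_a-q_b,\,1-q_b,\,1-q_b)$ if $t$ is not a time stamp. If it is, then $\Lambda_tY=((1-q_a-q_b)Y_1,\,(1-q_b)Y_1,\,0)^\top$. In both cases $\Lambda_t$ is deterministic and has $\ell_\infty$ operator norm at most $1-q_b<1$.

For bounded deterministic row vectors $w_t$, the equation $c_t=w_t+c_{t+1}\Lambda_t$ therefore has a bounded solution, given by a geometrically convergent series. We obtain
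$$w_tY^t=(c_tY^t-c_{t+1}Y^{t+1})+c_{t+1}(Y^{t+1}-\mathbb E_tY^{t+1})+O(\omega_t),$$
so $w_tY^t$ is negligible.

Take $w_t$ to be a coordinate vector at the time stamps and zero elsewhere. This handles $A^se_a^se_b^s$, $A^se_a^se_b^{s'}$, $A^sv_a^{s'}e_b^{s'}$ and $A^{s'}e_a^{s'}e_b^{s'}$. In the last product, replacing $A^{s'}$ by $A^s$ costs $O(W_k^3+|e^{s'}|^3)$, which is negligible. Exchanging $a$ and $b$ gives the other cases. ∎

## Appendix B: Proofs of theoretical results

### B.1 Proof of Theorem 1: Drift law

Assume first that $\Gamma_\infty=\infty$.

**Step 1: removing staleness.** Replace $L$ by its quadratic Taylor polynomial at $u^s$, and apply (2) with the origin at $u^s$. In the expression
$$\phi_m(h^s,h^{s'})-\phi_m(u^s,u^{s'})-\phi_m(h^s,u^s)+\phi_m(h^{s'},u^{s'})\tag{6}$$
the terms in $\nu$ cancel. What remains is $O(W_k^3+|e^s|^3+|e^{s'}|^3)$ plus a fixed linear combination of terms $x^\top[P_m,\nabla^2L(u^s)]\,y$, with $x,y$ among $v^{s'},e^s,e^{s'}$.

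The commutator has zero diagonal blocks, so (6) is negligible by Lemmas 1 and 2. For FedSGD it is zero. The last two terms of (6) telescope, and they are tame. We may therefore replace $h$ by $u$ in $V_m$.

**Step 2: removing the time stamps.** Let $\varphi(\theta,\theta')=\phi_m(u(\theta),u(\theta'))$. Because $u$ acts blockwise, this is the Shapley value of the corresponding game for $F$. By (2), at $\theta=\theta'$ its gradient and Hessian in the second argument are $-P_m\nabla F$ and $-\frac12(P_mH+HP_m)$. Both are Lipschitz in the first argument, and the third derivatives are bounded. Hence (3) gives
$$\mathbb E_t\big[\varphi(\theta^s,\theta^{t+1})-\varphi(\theta^s,\theta^t)\big]=\eta_t|P_mg^t|^2-\tfrac12\eta_t^2\operatorname{tr}(P_mHC)(\theta^t)+O(\omega_t).\tag{7}$$
These increments are tame, and they sum over the period to $\varphi(\theta^s,\theta^{s'})$. Up to negligible terms, $V_m(n)$ is thus the sum of the right side of (7) over $t<t_n$.

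**Step 3: a lower bound for each client.** Fix $R\ge1$ and $\kappa\in(0,1)$. Define $X(\theta)=\int_0^Re^{-rH}P_me^{-rH}dr$. Whatever the signs of the eigenvalues of $H$,
$$HX+XH=P_m-e^{-RH}P_me^{-RH}\preceq P_m .$$
Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\kappa,\infty)$, and satisfies $|x\chi'(x)|\le\kappa$. A slowly decreasing function of $\log x$ will do. With $g=\nabla F$, put
$$\Psi=\chi(|g|)\,g^\top Xg .$$
This function and its first three derivatives are bounded. The derivative of $g$ in the direction $g$ is $Hg$, so the product rule gives
$$\langle\nabla\Psi,g\rangle\le|P_mg|^2+K_R\,\kappa|g|^2,\qquad|\nabla\Psi|+\big\|\tfrac12\nabla^2\Psi-HXH\big\|\le K_{R,\kappa}|g| .$$
By (3),
$$\mathbb E_t\Psi(\theta^{t+1})-\Psi(\theta^t)\ge-\eta_t|P_mg^t|^2+\eta_t^2\operatorname{tr}(HXHC)(\theta^t)-K_R\,\kappa\,\eta_t\rho_t^2-K_{R,\kappa}\,\omega_t.\tag{8}$$
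The partial sums of the left side are $o(\Gamma_T)$.

Write $\bar V_m=V_m(n)/\Gamma_{t_n}$ and $\langle A\rangle=\Gamma_{t_n}^{-1}\sum_{t<t_n}\eta_t^2A(\theta^t)$. Let $o_\delta(1)$ denote a quantity whose absolute value has, almost surely, upper limit in $n$ bounded by a deterministic function of $\delta$ that tends to $0$ with $\delta$. Define
$$J_m^R(H,C)=\int_0^R\|P_mHe^{-rH}C^{1/2}\|_F^2\,dr-\tfrac12\operatorname{tr}(P_mHC).$$
The integral equals $\operatorname{tr}(HXHC)$. Combine (7), (8) and Lemma 1, choosing first $\kappa$ and then $\delta$ small. For each fixed $R$ we obtain
$$\bar V_m\ge\langle J_m^R(H,C)\rangle-o_\delta(1).\tag{9}$$

**Step 4: balance turns the lower bounds into equalities.** Since $\lambda e^{-2R\lambda}\le1/R$ for $\lambda\ge0$,
$$\sum_mJ_m^R(H,C)=-\tfrac12\operatorname{tr}(He^{-2RH}C)\ge\tfrac12\operatorname{tr}(H_-C)-K/R .$$
Sum (9) over $m$ and use (1). As $R$ is arbitrary, we get $\langle\operatorname{tr}(H_-C)\rangle=o_\delta(1)$.

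Next, $He^{-rH}=H_+e^{-rH_+}-e^{rH_-}H_-$ and $\|H_-C^{1/2}\|_F^2\le K\operatorname{tr}(H_-C)$. Therefore
$$|J_m^R(H,C)-J_m^R(H_+,C)|\le K_R\sqrt{\operatorname{tr}(H_-C)} .$$
The tail of the integral in Definition 1 satisfies
$$0\le J_m-J_m^R(H_+,C)\le\tfrac12\operatorname{tr}(H_+e^{-2RH_+}C)\le K/R.\tag{10}$$
By (9) and Jensen's inequality, $\bar V_m\ge\langle J_m\rangle-K/R-o_\delta(1)$ for every $R$. Hence $\bar V_m-\langle J_m\rangle\ge-o_\delta(1)$ for every $m$. By (1) and $\sum_mJ_m=0$, these $M$ differences sum to at most $L(h^0)/\Gamma_{t_n}$. Each of them is therefore $o_\delta(1)$, which proves (b).

**Part (a).** Now let $\Gamma_\infty<\infty$. Expression (6) is bounded by squares and cubes of $W_k$, $|e^s|$ and $|e^{s'}|$, so it is summable by Lemma 1. The boundary term $\phi_m(h^t,u^t)$ tends to zero. The right side of (7) is absolutely summable, and the remaining martingale series converges.

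**Part (c).** For logistic regression, the kernel of $\nabla^2F$ does not depend on $\theta$, and every $F_i$ is invariant under translation by this kernel. On its orthogonal complement, $F$ is strictly convex with a unique minimizer. There $|g|$ is bounded away from zero outside any neighbourhood of the minimizer. By (10), $J_m$ is bounded and continuous, so $|J_m-J_m^*|\le\epsilon+K_\epsilon|g|$ for every $\epsilon>0$. Since $\eta_t^2|g^t|\le\omega_t$, the claim follows from (b) and Lemma 1. ∎

### B.2 Proof of Proposition 1: Spectral form

Evaluate the integral in the eigenbasis and symmetrize the trace term. The coefficient of $(P_m)_{ab}C_{ab}$ is
$$\frac{\lambda_a\lambda_b}{\lambda_a+\lambda_b}-\frac{\lambda_a+\lambda_b}4=-\frac{(\lambda_a-\lambda_b)^2}{4(\lambda_a+\lambda_b)} .$$
A matrix commutes with $H_+$ exactly when its entries vanish for $\lambda_a\ne\lambda_b$. Positive semidefinite matrices span the symmetric ones, so both consequences follow. ∎

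We record one more form for later use. If $H\succ0$ and $\Sigma=\int_0^\infty e^{-rH}Ce^{-rH}dr$, then $H\Sigma+\Sigma H=C$, and hence
$$J_m=-\tfrac12\operatorname{tr}\big(P_mH[H,\Sigma]\big)=-\tfrac12\operatorname{tr}\big([P_m,H]H\Sigma\big).\tag{11}$$

### B.3 Proof of Proposition 2: A client without data

Client 1 holds a scalar feature $x$, and client 2 holds the constant $1$. The samples are as follows.

| $x$ | number of samples | number of positive labels |
|---|---|---|
| $1$ | 9 | 8 |
| $0$ | 6 | 0 |
| $-2$ | 5 | 2 |

At $\theta^*=(\log2,0)$, in the original coordinates, the predicted probabilities are $\frac23,\frac12,\frac15$. The residuals in the three groups sum to $2,-3,1$. This vector is orthogonal to $(1,0,-2)$ and $(1,1,1)$, so $\theta^*$ is optimal and client 2 adds nothing to client 1. The labels are balanced, so client 2 alone cannot improve on the zero predictor either. At $\theta^*$,
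$$20\,\nabla^2F=\begin{pmatrix}26/5&2/5\\2/5&43/10\end{pmatrix},\qquad20\,\Omega=\begin{pmatrix}104/15&-22/15\\-22/15&127/30\end{pmatrix}.$$

An antisymmetric $2\times2$ matrix $Z$ satisfies $HZ+ZH=\operatorname{tr}(H)Z$. Thus $[H,\Sigma]=[H,C]/\operatorname{tr}H$, and (11) becomes
$$J_2=\frac{H_{12}}{2\operatorname{tr}H}\Big(H_{12}(C_{11}-C_{22})-(H_{11}-H_{22})C_{12}\Big).$$
For both algorithms, $H_{12}>0$ and $C_{11}>C_{22}$. For FedSGD we have $H_{11}>H_{22}$ and $C_{12}<0$, while for VAFL we have $C_{12}=0$. In each case $J_2^*>0$. ∎

### B.4 Proof of Proposition 3: Noisy clients pay

Since $C$ is block diagonal, the integral in Definition 1 equals $\sum_j\pi_{j\to m}$. Also $\sum_j\pi_{m\to j}=\frac12\operatorname{tr}(P_mH_+C)$, which proves (a). Since $J_m$ is linear in $C$, part (b) follows with the symmetric coefficients
$$c_{mj}=\int_0^\infty\|P_mH_+e^{-rH_+}P_j\|_F^2\,dr .$$
In (c), $H=ww^\top\otimes H_0$ for the unit vector $w=(\sqrt{p_1},\sqrt{p_2})$. Hence $He^{-rH}=ww^\top\otimes H_0e^{-rH_0}$, and $\pi_{2\to1}=\frac12p_1p_2\beta(\tau_2)\operatorname{tr}(H_0\Omega_0)$. The same formula with $\tau_1$ gives $\pi_{1\to2}$. ∎

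### B.5 Proof of Theorem 2: Universality of the drift

If $a$ and $b$ differ in only one client's block, the two conditions force $\psi(a,b)=\phi(a,b)$. In the Taylor expansion of $\psi_m-\phi_m$ in $w=b-a$, the constant term, the linear terms and the diagonal quadratic blocks therefore vanish. Thus
$$\psi_m(a,b)-\phi_m(a,b)=w^\top A(a)w+O(|w|^3),$$
where $A$ is bounded and Lipschitz with zero diagonal blocks.

Take $a=h^s$ and $w=v^{s'}+e^s-e^{s'}$. Replacing $A(h^s)$ by $A(u^s)$ adds another cubic error. By Lemmas 1 and 2, the difference between the two rules is negligible. ∎

### B.6 Proof of Theorem 3: Critical spacing

We have $\Delta_k\asymp k^{\gamma(1-\alpha)-1}$, so (i) follows from Theorem 1(c). In the rest of the proof, the constants $c,K>0$ may depend on all the fixed data. From Appendix A we use only (3)–(5), which do not involve the time stamps.

We also use a form of Chung's lemma (Chung, 1954). Suppose that $a_t\ge0$ and $a_{t+1}\le(1-c\eta_t)a_t+K\eta_t^{1+b}$ from a sufficiently large time $j$ onward. Then
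$$a_t\le a_j\exp\Big(-c\sum_{j\le i<t}\eta_i\Big)+K'\eta_t^b.\tag{12}$$
This follows by induction, because $\eta_t^b-\eta_{t+1}^b=o(\eta_t^{1+b})$.

**Step 1: moments.** Put $x^t=\theta^t-\theta^*$. We claim that for every $p$,
$$\|e^t\|_p=O(\eta_t),\qquad\|x^t\|_p=O(\sqrt{\eta_t}).\tag{13}$$
The first bound follows from (5). For the second, let $G=F-\min F$ and $\Phi=e^G-1$. Convexity, nondegeneracy and Assumption 1 give $|g|^2\asymp\min(G,1)$ and $G\ge c\min(|x|^2,|x|)$. Consequently,
$$e^G|g|^2\asymp\Phi,\qquad|x|^2\le K\Phi,\qquad\Phi(\theta+\xi)\le Ke^{K|\xi|}\big(\Phi(\theta)+|\xi|^2\big).$$
For integers $p\ge2$ we also have $\|\nabla^2(\Phi^p)\|\le K(\Phi^{p-1}+\Phi^p)$.

Write $\Phi_t=\Phi(\theta^t)$. The increments $\xi^t/\eta_t$ have uniformly Gaussian tails. On the event $|e^t|^2\le\eta_t$, Taylor's formula and (3) therefore give, for large $t$,
$$\mathbb E_t\Phi_{t+1}^p\le(1-2c\eta_t)\Phi_t^p+K\eta_t^2\big(\Phi_t^p+\Phi_t^{p-1}+\eta_t^{2p-2}\big)\le(1-c\eta_t)\Phi_t^p+K\eta_t^{p+1}.$$
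The last step is Young's inequality.

Fix a large $T$ and let $j=\lceil T^{1/3}\rceil$. Apply (12) to
$$a_t=\mathbb E\big[\Phi_t^p\,\mathbf 1\{|e^i|^2\le\eta_i\text{ for }j\le i\le t\}\big].$$
Since $F$ is Lipschitz, $a_j\le e^{O(j)}$, while the contraction factor up to time $T$ is at most $e^{-c\sqrt T}$. Hence $a_T=O(\eta_T^p)$. By the first bound in (13), the excluded event has probability smaller than any power of $1/T$. On that event we use Cauchy–Schwarz and the trivial bound $O(T)$ on every $L^p$ norm of $x^T$. This proves (13). The Borel–Cantelli lemma then gives $\theta^t\to\theta^*$ almost surely.

**Step 2: independent restarts.** From now on $\gamma>1/(1-\alpha)$, so $\Delta_k$ grows like a power of $k$. In each period, run a second copy of the algorithm with the same random choices, started at time $t_k$ from $\theta^*$ and $u^*=u(\theta^*)$. Mark this copy with tildes. The same recursions show that it satisfies (13) uniformly over the periods.

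Let $d^t=\theta^t-\tilde\theta^t$, $\hat d^t=e^t-\tilde e^t$ and $Z_t=|d^t|^2+|\hat d^t|^2$. The added Gaussian noise cancels between the copies, so $|\xi^t-\tilde\xi^t|^2\le K\eta_t^2Z_t$. The mean update divided by $\eta_t$ is a smooth function of $(\theta,e)$ that equals $-g$ at $e=0$. While both copies lie in a small fixed neighbourhood of $(\theta^*,0)$, nondegeneracy and (4) therefore give
$$\mathbb E_t|d^{t+1}|^2\le(1-2c\eta_t)|d^t|^2+K\eta_t|d^t||\hat d^t|+K\eta_t^2Z_t,\qquad\mathbb E_t|\hat d^{t+1}|^2\le(1-c)|\hat d^t|^2+K\eta_t^2Z_t .$$
For large $t$, these add up to $\mathbb E_tZ_{t+1}\le(1-c\eta_t)Z_t$.

By (13), the probability that either copy is outside the neighbourhood at some time in period $k$ is summable in $k$. On the complementary event, the expectation of $Z$ at the end of the period is at most $Ke^{-c\Delta_k}$. Let $(\tilde x_k,\tilde h_k)$ be the final state of the copy that ends at $t_k$. These states are independent, and almost surely
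$$\sum_k|h^{t_k}-\tilde h_k|<\infty,\qquad\tilde h_k\to u^* .$$

Define
$$Q(a,b)=\phi_m(a,b)-\phi_m(a,u^*)-\phi_m(u^*,b),\qquad Q_k=Q(\tilde h_k,\tilde h_{k+1}).$$
Reversing the order of the clients shows that $\phi_m(a,b)=-\phi_m(b,a)$, so the subtracted terms telescope. Since $\phi_m$ is Lipschitz, almost surely $V_m(n)$ converges if and only if $\sum_kQ_k$ does. The sequence $Q_k$ is 1-dependent.

**Step 3: the first two moments of a restart.** Evaluate $H$, $C$ and $\Sigma$ at $\theta^*$. By (3) and (13), the moments $\mu_t=\mathbb E\tilde x^t$ and $\Sigma_t=\mathbb E\tilde x^t\tilde x^{t\top}$ satisfy
$$\mu_{t+1}=(I-\eta_tH)\mu_t+O(\eta_t^2),\qquad\Sigma_{t+1}=\Sigma_t-\eta_t(H\Sigma_t+\Sigma_tH)+\eta_t^2C+O(\eta_t^{5/2}).$$
Apply (12) to $|\mu_t|$ and to $\|\Sigma_t-\eta_t\Sigma\|_F$, noting that $\eta_t-\eta_{t+1}=O(\eta_t^3)$. With $\bar\eta_k=\eta_{t_k}\asymp k^{-\alpha\gamma}$, we obtain
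$$\mathbb E\tilde x_k=O(\bar\eta_k),\qquad\mathbb E\tilde x_k\tilde x_k^\top=\bar\eta_k\Sigma+O(\bar\eta_k^{3/2}).\tag{14}$$
Since $u$ is linear, $\tilde h_k-u^*$ has mean $O(\bar\eta_k)$ and $L^p$ norm $O(\bar\eta_k^{1/2})$.

**Step 4: proof of (iii).** The function $Q$ vanishes when either argument is $u^*$. Its cubic Taylor polynomial at $(u^*,u^*)$ therefore contains only terms of bidegree $(1,1)$, $(2,1)$ and $(1,2)$. By independence and Step 3, each of these has expectation $O(\bar\eta_k^2)$, as does the fourth-order remainder. Thus
$$\mathbb EQ_k=O(\bar\eta_k^2),\qquad\|Q_k\|_p=O(\bar\eta_k).$$
If $2\alpha\gamma>1$, the means are absolutely summable and the variances are summable. The even terms and the odd terms each form an independent series, so $\sum_kQ_k$ converges almost surely.

**Step 5: proof of (ii).** Let $A=[P_m,H]$. By (2) and (13),
$$Q_k=\tfrac12\tilde x_k^\top A\tilde x_{k+1}+O(\bar\eta_k^{3/2})\quad\text{in every }L^p .$$
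Independence and (14) give
$$\operatorname{Var}Q_k=\big(\tfrac14\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2+o(1)\big)\bar\eta_k^2,\qquad\operatorname{Cov}(Q_k,Q_{k+1})=o(\bar\eta_k^2).$$

The leading constant is positive. Indeed, the range of $\Sigma$ is the span of the ranges of $e^{-rH}C$ for $r\ge0$, so it is invariant under $H$. If $\Sigma^{1/2}A\Sigma^{1/2}=0$, the compression of $A$ to this range vanishes. Then (11) gives $J_m^*=0$, contrary to the hypothesis.

The block sum $S_n=\sum_{n\le k<2n}Q_k$ therefore has variance of order $n\bar\eta_n^2\asymp n^{1-2\alpha\gamma}$, which tends to infinity. For a sum of centred 1-dependent variables with total variance one, the Kolmogorov distance to the standard normal law is at most an absolute constant times the sum of the third absolute moments (Chen and Shao, 2004). For the standardized $S_n$, this bound is $O(n^{-1/2})$. Hence $\mathbb P(|S_n|\le1)\to0$, whatever the mean of $S_n$.

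Convergence of $\sum_kQ_k$ would force $S_n\to0$. By Fatou's lemma, it therefore has probability zero. ∎
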